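\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\hP}{\widehat P}
\newcommand{\bP}{\overline P}
\newcommand{\heta}{\widehat\eta}
\newcommand{\meta}{\bar\eta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Second-order robustness of the conditional permutation and randomization tests}
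\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional permutation test and the conditional randomization test assess whether $X$ and $Y$ are independent given $Z$ by means of a fitted model for $X|Z$. Berrett, Wang, Barber and Samworth bounded their excess Type~I error by the total variation error of the fit. We show that the same tests satisfy a second-order bound for every statistic that does not depend on the training sample: the contribution of the learner's standard deviation is multiplied by a leave-one-out stability coefficient. The bound holds in finite samples and for any learning algorithm with values in a regular, possibly infinite-dimensional, exponential family. In Gaussian regression with $k$ coefficients, $n$ labeled observations, $N$ unlabeled observations and a fixed number of resamples, the excess error bound improves from $\sqrt{nk/N}$ to $n\sqrt k/N$, and we prove matching lower bounds. In particular, the tests can be asymptotically valid when the fitted and true distributions of the data are asymptotically singular.
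\end{abstract}

\section{Introduction}
Deciding whether two variables $X$ and $Y$ remain associated after adjusting for confounders $Z$ is a basic task in statistics. It cannot be done without assumptions, since a test that is valid over all continuous null distributions has only trivial power~\cite{SP}. The conditional randomization test (CRT) of Cand\`es et al.~\cite{CFJL} and the conditional permutation test (CPT) of Berrett et al.~\cite{BWBS} take as input a model for $X|Z$. In return, they allow any test statistic and any distribution of $Y|Z$.

In applications the model is estimated. The general guarantee is then \cite[Theorem~4]{BWBS}, which bounds the excess Type~I error by the total variation distance between the fitted and true distributions of the whole vector $(X_1,\dots,X_n)$. With $k$ parameters estimated from $N$ unlabeled observations, this distance is small when $N\gg nk$. A matching lower bound for the CRT \cite[Theorem~5]{BWBS} suggests that one can do better only by restricting the form of the statistic or by changing the test.

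However, the statistic in that lower bound is built from the realized error of the fit. A statistic chosen without the training sample does not know in which of the $k$ directions this error points, even if it knows the true distribution. This paper measures how much that is worth.

\subsection{Summary of contributions}
We first prove, for an arbitrary fit, that the average over the training sample can be moved inside the total variation distance, at the cost of a fluctuation term (Theorem~\ref{thm:upper}). For a nonrandom fit this term vanishes and we recover the bound of~\cite{BWBS}. Theorem~\ref{thm:lower} is a corresponding lower bound.

Our main result, Theorem~\ref{thm:main}, evaluates these quantities for a general learner. If the vector of fitted values has bias $b$, standard deviation $\sigma$ and stability coefficient $\tau$, and the test uses $M$ resamples, then the bound on the excess Type~I error improves from
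\[
b+C\sigma\qquad\text{to}\qquad b+C\bigl(\sigma\tau+\min\{\tau,M\tau^2\}\bigr).
\]
For least squares, $\sigma^2$ is of order $nk/N$ and $\tau^2$ is of order $n/N$. We also cover the Markov chain implementation of the CPT. In the two examples of \cite[Section~5.1]{BWBS}, the sufficient unlabeled sample size changes as follows, uniformly in $M$.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Model for $X|Z$ & Bound of \cite{BWBS} & This paper\\\hline
Gaussian, $k\le n$ coefficients & $N\gg nk$ & $N\gg n\sqrt k$ (sharp)\\\hline
Binary, $s$-H\"older on $[0,1]^d$, $s>d/2$ & $N\gg n^{1+d/(2s)}$ & $N\gg n^{1+d/(4s)}$\\\hline
\end{tabular}
\end{center}

\section{Background}
We observe i.i.d.\ triples $(X_i,Y_i,Z_i)$, $i\le n$, collected in vectors $\X,\Y,\Z$, where $X_i$ lies in a standard Borel space $\Xcal$. Throughout, the null hypothesis of conditional independence holds, and \emph{all probabilities are conditional on $\Y,\Z$} unless stated otherwise. The true distribution of $X|Z=z$ is $Q_\star(\cdot|z)$. Its estimate $Q(\cdot|z)$ has density $q(\cdot|z)$ with respect to a fixed $\sigma$-finite measure $\nu$, and is computed from training data $D$ independent of $(\X,\Y,\Z)$. Write
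\[
P_\star=\bigotimes_{i=1}^nQ_\star(\cdot|Z_i),\qquad \hP=\bigotimes_{i=1}^nQ(\cdot|Z_i),\qquad \bP=\E\hP .
\]

\subsection{The two tests}
Given a statistic $T(\x)=T(\x,\Y,\Z)$, both tests draw copies $\X^{(1)},\dots,\X^{(M)}$ and report
\[
p=\frac{1+\sum_{m=1}^M\one\{T(\X^{(m)})\ge T(\X)\}}{1+M}.
\]
The CRT draws the copies independently from $\hP$. The CPT draws independent rearrangements of $\X$, giving the permutation $\pi$ a weight proportional to $\prod_iq(X_{\pi(i)}|Z_i)$ (and equal weights if all these products vanish). Let $G(\x)$ be the order statistics of $\x$ for the CPT, and a constant for the CRT. In both cases, given $\X$ and $D$, the copies are i.i.d.\ from $\hP(\cdot\,|\,G=G(\X))$.

In practice the CPT is run with the \emph{exchangeable sampler} of \cite[Algorithm~2]{BWBS}. One step of this sampler chooses $\lfloor n/2\rfloor$ disjoint pairs uniformly at random. It then swaps the current values in each pair $(i,j)$ independently, with odds
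\begin{equation}\label{eq:odds}
\frac{q(x_j|Z_i)\,q(x_i|Z_j)}{q(x_i|Z_i)\,q(x_j|Z_j)}.
\end{equation}
The sampler takes $S$ steps from $\X$, and from the resulting point makes $M$ independent runs of $S$ steps, whose endpoints are the copies.

\subsection{The total variation bound}
Our object of study is the worst-case excess Type~I error
\[
\Exc=\sup_T\sup_{\alpha\in[0,1]}\bigl(\PP\{p\le\alpha\}-\alpha\bigr).
\]
Here the probability includes the randomness of $D$, and $T$ ranges over all measurable functions of $(\x,\Y,\Z)$. Thus $T$ may run any algorithm on its arguments, and may be tuned on separate data, but it may not depend on $D$. For all three samplers, \cite[Theorem~4]{BWBS} states that $\PP\{p\le\alpha\,|\,D\}\le\alpha+\tv(P_\star,\hP)$. Hence
\begin{equation}\label{eq:old}
\Exc\le\E\,\tv(P_\star,\hP).
\end{equation}
To our knowledge, this remains the best available rate for these tests with an unrestricted statistic. See \cite{NCDK,RMAG} for recent discussions, and \cite{Yang} for a recent application.

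\subsection{Other related work}
Stronger guarantees are known for particular statistics. The distilled CRT needs only two correct conditional moments asymptotically~\cite{KR}, and is doubly robust when $\E[Y|Z]$ is also estimated well~\cite{NCDK}. The bounds for the Maxway CRT~\cite{LL} and for sequential loss-based tests~\cite{RMAG} likewise gain from an accurate model for $Y$. Another approach changes the test by conditioning on an exactly or approximately sufficient statistic of a parametric model~\cite{HJ,BJ}; in the Gaussian linear model this gives exact validity. We leave the tests unchanged, assume nothing about $Y$, and allow a general learner.

A gap between $k$ and $\sqrt k$ also appears in sample amplification~\cite{AGSV,AGHSV}, where new observations can be generated from a sample too small for learning their distribution. That is the closest precedent for our parametric rate. It does not itself calibrate a p-value, because our $M$ copies share one fit, and because the CPT conditions that fit on the observed order statistics. Two of our tools also have precedents. Lemma~\ref{lem:smooth} uses a jackknife version of the argument by which Courtade, Fathi and Pananjady~\cite{CFP} bound a Stein kernel by a Poincar\'e constant. The first part of Lemma~\ref{lem:order} is close to results of Greenshtein and Ritov~\cite{GR} and Han and Niles-Weed~\cite{HN} on the effect of one component on a permutation mixture.

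\section{Robustness for an arbitrary fit}\label{sec:general}
For a distribution $P$ on $\Xcal^n$ and a measurable set $A$, let $P^G$ be the distribution of $G(\X)$ and $P^A$ that of $(G(\X),\one\{\X\in A\})$, when $\X\sim P$. With $\mathrm{d}_{\mathrm H}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, define
\[
v=\sup_A\ \E\,\mathrm{d}_{\mathrm H}^2\bigl(\hP^A,\bP^A\bigr).
\]
The supremum is outside the expectation. So $v$ measures how much of the randomness of the fit is visible through $G$ and the answer to one question fixed in advance. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:upper}
For the CRT and the CPT, and every $M\ge1$,
\[
\Exc\le\tv(P_\star,\bP)+\min\{2\sqrt v,\ 9Mv\}.
\]
Moreover, for every $T$ and $\alpha$,
\[
\E\Bigl[\bigl(\PP\{p\le\alpha\,|\,D\}-\alpha-\tv(P_\star,\bP)\bigr)_+\Bigr]\le2\sqrt v .
\]
\end{theorem}

If we condition on $D$ before applying the theorem, then $v=0$ and we obtain \cite[Theorem~4]{BWBS} for these two tests. Without conditioning, the leading term is at most the right side of~\eqref{eq:old}, by convexity, and can be far smaller. The second statement and Markov's inequality give a guarantee for most individual training samples.

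The leading term cannot be removed.

\begin{theorem}\label{thm:lower}
For the CRT and the CPT, and every $M\ge1$,
\[
2\Exc\ge\tv(P_\star,\bP)-\tv(P_\star^G,\bP^G)-2v-\PP\{\X^{(1)}=\X\}.
\]
For the CRT, the second and third terms on the right may be omitted.
\end{theorem}

\section{Robustness for stable learners}\label{sec:stable}
We now suppose that the learner outputs densities of the form
\[
q(\cdot|Z_i)=f_{\heta_i},\qquad f_\theta(x)=\exp\{\langle\theta,t(x)\rangle-\Lambda(\theta)\},\qquad \heta=(\heta_1,\dots,\heta_n)\in K^n .
\]
Here $K$ is a closed convex subset of a separable Hilbert space $\Hcal$, and $t:\Xcal\to\Hcal$. We write $|\cdot|$ for Hilbert norms and $P_\eta$ for the distribution with density $\prod_if_{\eta_i}(x_i)$. We assume that, for some constants $\kappa,B>0$,
\begin{equation}\label{eq:model}
K\text{ is covered by at most $B$ sets of diameter at most $\kappa$,}\qquad \sup_{\theta\in K}\int e^{4\kappa|t|}f_\theta\,d\nu\le B .
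\end{equation}
This holds for any compact convex set in the interior of the natural parameter space of a finite-dimensional exponential family. It also holds in any dimension if $t$ and $K$ are bounded. For instance, taking $t$ to be a reproducing kernel covers all densities on $[0,1]$ whose logarithms lie in a fixed ball of the Sobolev space $H^1$. The dependence of $\heta_i$ on $Z_i$ is unrestricted, and $Q_\star$ need not belong to the family.

Let $D=(D_1,\dots,D_N)$ have independent components, which may include the learner's random seed. For each $j$, let $\heta^{-j}\in K^n$ be any function of the components other than $D_j$, such as the leave-one-out fit, and put $\Delta_j=\heta-\heta^{-j}$. With $\meta=\E\heta$, define
\[
b=\tv(P_\star,P_{\meta}),\qquad \sigma^2=\E|\heta-\meta|^2,\qquad
\tau^2=\E\Bigl\|\sum_{j}\Delta_j\otimes\Delta_j\Bigr\|_{\op}+\sum_{j}\E|\Delta_j|^4 .
\]

\begin{theorem}\label{thm:main}
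Assume \eqref{eq:model}. There is a constant $C$, depending only on $\kappa$ and $B$, such that the following hold for every learner and all $n,N,M,S\ge1$.
\begin{enumerate}
\item[(a)] For the CRT and the CPT, $\tv(P_\star,\bP)\le b+C\sigma\tau$ and $v\le C\tau^2$, and
\[
\Exc\le b+C\bigl(\sigma\tau+\min\{\tau,M\tau^2\}\bigr).
\]
\item[(b)] For the exchangeable sampler,
\[
\Exc\le b+CMS\log^2(2n)\,\sigma\tau .
\]
If $t$ is bounded, $\log^2(2n)$ can be replaced by $1+\sup|t|^2$.
\end{enumerate}
\end{theorem}

In this notation, \eqref{eq:old} gives $\Exc\le b+C\sigma$. The gain arises because $\sigma^2$ is the trace of the covariance of $\heta$, whereas the main part of $\tau^2$ is only the largest eigenvalue of a jackknife estimate of that covariance. Theorem~\ref{thm:main} allows $\sigma\to\infty$.

\paragraph{Reusing the labeled data}
Suppose that $P_\star=P_\eta$ for some $\eta\in K^n$, and that the exchangeable sampler is run with a fit $\widetilde\eta\in K^n$ that also depends on $\X$. We show in the same proof that (b) remains true after adding $C\sqrt{MS}\log(2n)\,(\E|\widetilde\eta-\heta|^2)^{1/2}$ to its right side. Thus reuse is charged only for the amount by which the labeled data move the fit.

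\subsection{How much unlabeled data is needed?}

\paragraph{Gaussian regression}
Let $X|Z=z\sim\mathcal N(z^\top\beta_\star,1)$ with $z\in\R^k$. Take $Q(\cdot|z)=\mathcal N(z^\top\widehat\beta,\widehat s^{\,2})$, where $\widehat\beta$ is the least squares estimate from $N$ unlabeled observations, and $\widehat s^{\,2}$ is either the known value $1$ or the maximum likelihood estimate. We treat the unlabeled design matrix $\Z_{\mathrm u}$ as fixed and of full column rank, and set $\Gamma=\Z(\Z_{\mathrm u}^\top\Z_{\mathrm u})^{-1}\Z^\top$. For a constant $R$, assume that
\begin{equation}\label{eq:design}
\max_i|Z_i^\top\beta_\star|\le R,\qquad \frac{n}{RN}\le\lambda_k(\Gamma)\le\lambda_1(\Gamma)\le\frac{Rn}{N},\qquad \sum_i\Gamma_{ii}^2\le\frac{Rnk^2}{N^2},
\end{equation}
where $\lambda_j$ is the $j$th largest eigenvalue. The last two conditions say that the two designs have comparable second moment matrices and that leverage is not concentrated on a few points.

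\begin{corollary}\label{cor:gauss}
Assume \eqref{eq:design}, $n\ge2$, $k\le n$ and $N\ge n\sqrt k$. There are $C,c>0$, depending only on $R$, such that the following hold for every $M\geq 1$.
\begin{enumerate}
\item[(a)] For the CRT and the CPT,
\[
\Exc\le C\biggl(\frac{n\sqrt k}{N}+\min\Bigl\{\sqrt{\frac nN},\ \frac{Mn}{N}\Bigr\}\biggr).
\]
For the exchangeable sampler, $\Exc\le CMS\log^2(2n)\,n\sqrt k/N$.
\item[(b)] With known variance, $\Exc\ge cn\sqrt k/N$ for the CRT. If also $C\le k\le n/C$, then $\Exc\ge cn\sqrt k/N-e^{-cn}$ for the CPT.
\item[(c)] For the CRT with known variance and any other estimator of the conditional mean based on the unlabeled data, there is $\beta_\star\in\R^k$ for which $\Exc\ge cn\sqrt k/N$.
\end{enumerate}
\end{corollary}

So $N\gg n\sqrt k$ suffices for both tests, uniformly in $M$, and no fixed multiple of $n\sqrt k$ does. For the CRT with least squares, $\Exc$ does not depend on $\beta_\star$, by translation, so (a) and (c) identify the minimax rate for fixed $M$. In the range $n\sqrt k\ll N\ll nk$, the error $|\Z(\widehat\beta-\beta_\star)|$ diverges and the right side of~\eqref{eq:old} tends to one, while $\Exc$ tends to zero. Even for fixed $k$ and $M$, the rate improves from $\sqrt{n/N}$ to $n/N$.

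\paragraph{Smooth binary regression}
Let $X\in\{0,1\}$, and let $Z$ have a density on $[0,1]^d$ bounded above and away from zero. Suppose that $p_\star(z)=\PP\{X=1|Z=z\}$ is $s$-H\"older and bounded away from $0$ and $1$. Divide $[0,1]^d$ into $k$ congruent cubes and fit a polynomial of degree $\lceil s\rceil-1$ in each by least squares, using $N$ i.i.d.\ unlabeled observations. Pass the fitted values through a fixed clipping function that has two bounded derivatives, takes values in a compact subinterval of $(0,1)$, and is the identity on the range of $p_\star$.

\begin{corollary}\label{cor:binary}
Suppose that $n\to\infty$, that
\[
N\gg n^{1+d/(4s)}+n^{1/2+d/(2s)}\sqrt{\log n},
\]
and that $k/n^{d/(2s)}\to\infty$ sufficiently slowly. Then the unconditional Type~I error of the CRT and the CPT is at most $\alpha+o(1)$, uniformly in $T$, $\alpha$ and $M$.
\end{corollary}

With the minimax squared error $N^{-2s/(2s+d)}$, the bound~\eqref{eq:old} asks for $N\gg n^{1+d/(2s)}$. Corollary~\ref{cor:binary} lowers this by a power of $n$ for every $s$ and $d$.

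\section{Discussion}
The CPT and CRT are much less sensitive to the variance of a stable learner than to its bias. For Type~I error control, this favors fitting $X|Z$ with less regularization than prediction accuracy would suggest. The price is that the statistic must not depend on the training sample, and \cite[Theorem~5]{BWBS} shows that this requirement cannot simply be dropped. If the statistic needs its own estimate of $X|Z$, for example to form residuals, it can be given a separate half of the unlabeled data.

Several questions remain. We do not claim that the dependence on $M$ and $S$ is optimal, and a bound for the exchangeable sampler that is uniform in both would be useful. We have also not proved a lower bound in the binary example.

\appendix
\section{Proofs}\label{app}

\subsection{Proving the bounds for an arbitrary fit}
We begin with a calculation used in both proofs. Fix a set $A$, and let $G\sim\bP^G$ be independent of $D$. Since $\hP\ll\bP$ almost surely, we can set $w=(d\hP^G/d\bP^G)(G)$. Write
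\[
F=\hP(A|G)=\sin^2\vartheta,\qquad \bar F=\bP(A|G)=\sin^2\bar\vartheta,\qquad \vartheta,\bar\vartheta\in[0,\pi/2].
\]
Let $e(\vartheta)=(\sin\vartheta,\cos\vartheta)$ and $\delta=|\sqrt w\,e(\vartheta)-e(\bar\vartheta)|$. Then $\E\delta^2=\E\,\mathrm{d}_{\mathrm H}^2(\hP^A,\bP^A)\le v$. Comparing the lengths of the two vectors, and taking the distance from each to the line spanned by the other, gives
\[
|\sqrt w-1|\le\delta,\qquad \max\{1,\sqrt w\}\,|\sin(\vartheta-\bar\vartheta)|\le\delta .
\]
Also $F-\bar F=\sin(\vartheta-\bar\vartheta)\sin(\vartheta+\bar\vartheta)$. Hence $|F-\bar F|\le\delta$ and $|(1-w)(F-\bar F)|\le2\delta^2$. Finally, $\E\hP=\bP$ implies $\E[w|G]=1$ and $\E[wF|G]=\bar F$, so that $\E[F-\bar F|G]=\E[(1-w)(F-\bar F)|G]$. We conclude that
\begin{equation}\label{eq:fluct}
\E(F-\bar F)^2\le v,\qquad \E(\vartheta-\bar\vartheta)^2\le\frac{\pi^2}{4}v,\qquad \E\bigl|\E[F-\bar F\,|\,G]\bigr|\le2v .
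\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a=\lfloor\alpha(M+1)\rfloor$. We may assume $1\le a\le M$, since otherwise the claims are trivial. Put
\[
h(y)=\PP\{\mathrm{Binomial}(M,y)<a\}=\PP\{U>y\},
\]
where $U$ is the $a$th smallest of $M$ independent uniform variables, independent of everything else. Then $h$ is decreasing, $|h'|\le M$ and $\int_0^1h=\E U\le\alpha$.

Replace $\X\sim P_\star$ by $\X\sim\bP$, still independent of $D$. For each value of $D$, this changes the rejection probability by at most $\tv(P_\star,\bP)$. For $u\in(0,1)$, define
\[
y_g(u)=\sup\{y:\bP(T\ge y\,|\,G=g)\ge u\},\qquad A_u=\{\x:T(\x)\ge y_{G(\x)}(u)\}.
\]
These sets do not depend on $D$. Let $F_u,\bar F_u$ be the variables above for $A=A_u$, so that $\bar F_u\ge u$. Given $G=g$ and $D$, the statistic $T(\X)$ is distributed as $y_g$ evaluated at a uniform variable. The rejection probability given $D$ is therefore
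\[
\int_0^1\E[h(F_u)|D]\,du=\int_0^1\PP\{F_u<U|D\}\,du\le\alpha+\E\Bigl[\int_U^1\one\{\bar F_u-F_u>u-U\}\,du\Bigm|D\Bigr].
\]
By \eqref{eq:fluct} and Chebyshev's inequality, the last term has mean at most $\int_0^\infty\min\{1,v/y^2\}\,dy=2\sqrt v$. This proves both statements involving $2\sqrt v$.

For the remaining bound, let $\psi(\vartheta)=e(\vartheta)^{\otimes M}$. Then $h(\sin^2\vartheta)-\frac12=\langle\psi,H\psi\rangle$ for a diagonal matrix $H$ with entries $\pm\frac12$. Since $e,e'$ are orthonormal and $e''=-e$, we have $|\psi'|^2=M$ and $|\psi''|^2=3M^2-2M$. So the second derivative of $h(\sin^2\vartheta)$ is at most $|\psi''|+|\psi'|^2\le3M$ in absolute value. The function $\vartheta\mapsto h(\sin^2\vartheta)-h'(\bar F_u)\sin^2\vartheta$ is stationary at $\bar\vartheta$ and has second derivative at most $5M$. Thus
\[
h(F_u)\le h(\bar F_u)+h'(\bar F_u)(F_u-\bar F_u)+\tfrac52M(\vartheta-\bar\vartheta)^2 .
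\]
By \eqref{eq:fluct}, $\E h(F_u)\le h(u)+(2+5\pi^2/8)Mv\le h(u)+9Mv$. Integrating over $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\sum_{a=1}^M\one\{p\le a/(M+1)\}=\sum_{m=1}^M\one\{T(\X^{(m)})<T(\X)\}$. Averaging over these $M$ levels gives
\[
\Exc\ge\PP\{T(\X^{(1)})<T(\X)\}-\tfrac12 .
\]
Fix a set $A$ and a Borel injection $\iota:\Xcal^n\to[0,1]$. Averaging this inequality over the two statistics $T=2\cdot\one_A\pm\iota$ yields
\[
2\Exc\ge P_\star(A)-\PP\{\X^{(1)}\in A\}-\PP\{\X^{(1)}=\X\}.
\]
For the CRT, $\PP\{\X^{(1)}\in A\}=\bP(A)$. In general, by the last part of \eqref{eq:fluct},
\[
\PP\{\X^{(1)}\in A\}=\int\E\hP(A|G=g)\,dP_\star^G(g)\le\tv(P_\star^G,\bP^G)+\bP(A)+2v .
\]
Now take the supremum over $A$.
\end{proof}

\subsection{Proving the bound for stable learners}
Constants, including those in $O(\cdot)$, depend only on $\kappa$ and $B$ in this subsection. For $\theta\in K$ and $|u|\le2\kappa$, Jensen's inequality gives
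\begin{equation}\label{eq:ratio}
f_{\theta+u}/f_\theta\le Ce^{|u||t|}.
\end{equation}
By \eqref{eq:model}, the moments of $|t|$ of any fixed order, and hence the first four derivatives of $\Lambda$, are uniformly bounded within distance $2\kappa$ of $K$.

Let $\E_\eta$ and $\|\cdot\|_2$ denote expectation and the $L^2$ norm under $P_\eta$. Inside $\E_\eta$, we write $\eps=(t(X_i)-\nabla\Lambda(\eta_i))_{i\le n}$ for the score, and $\Sigma=\E_\eta[\eps\otimes\eps]$. The $\eps_i$ are independent and centered with bounded fourth moments. Therefore $\|\Sigma\|_\op\le C$, and $\Var\langle\eps,H\eps\rangle\le C\|H\|_\hs^2$ for every Hilbert--Schmidt operator $H$. By duality, every real random variable $\xi$ satisfies
\begin{equation}\label{eq:bessel}
|\E_\eta[\xi\eps]|\le C\|\xi\|_2,\qquad \|\E_\eta[\xi(\eps\otimes\eps-\Sigma)]\|_\hs\le C\|\xi\|_2 .
\end{equation}

Next, let $\eta,\eta+\Delta\in K^n$ with $|\Delta|\le\kappa$, and let $L=dP_{\eta+\Delta}/dP_\eta$. Let $a_j$ be the $j$th derivative of $\sum_i\Lambda(\eta_i)$ in the direction $\Delta$. We have $\E_\eta\langle\Delta,\eps\rangle^2=a_2$, and Taylor expansion of $\Lambda$ gives
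\[
\E_\eta L^2-1=a_2+a_3+O(|\Delta|^4),\qquad \E_\eta[L\langle\Delta,\eps\rangle]=a_2+\tfrac12a_3+O(|\Delta|^4).
\]
On expanding the square, the terms $a_2$ and $a_3$ cancel, and
\begin{equation}\label{eq:expand}
\|L-1-\langle\Delta,\eps\rangle\|_2\le C|\Delta|^2 .
\end{equation}
In particular, $\tv(P_\eta,P_{\eta'})\le C|\eta-\eta'|$ on $K^n$.

\begin{lemma}\label{lem:es}
Let $\Psi$ map $K^n$ into a separable Hilbert space, with $|\Psi|\le\lambda$. Suppose that for each $\eta\in K^n$ there is an operator $H_\eta$ with $\|H_\eta\|_\hs\le\lambda$ such that
\[
|\Psi(\eta+\Delta)-\Psi(\eta)|\le|H_\eta\Delta|+\lambda|\Delta|^2
\]
whenever $\eta+\Delta\in K^n$ and $|\Delta|\le\kappa$. Then $\E|\Psi(\heta)-\E\Psi(\heta)|^2\le C\lambda^2\tau^2$.
\end{lemma}
\begin{proof}
Since $|\Psi|\le\lambda$, the hypothesis extends to $|\Delta|>\kappa$ with last term $C\lambda|\Delta|^2$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM}, applied in each coordinate of an orthonormal basis, bounds the variance by $\E\sum_j|\Psi(\heta)-\Psi(\heta^{-j})|^2$. The sum inside this expectation is at most
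\[
2\sum_j|H_{\heta}\Delta_j|^2+C\lambda^2\sum_j|\Delta_j|^4\le2\lambda^2\Bigl\|\sum_j\Delta_j\otimes\Delta_j\Bigr\|_\op+C\lambda^2\sum_j|\Delta_j|^4 .\qedhere
\]
\end{proof}

The next lemma is the source of the product $\sigma\tau$.

\begin{lemma}\label{lem:smooth}
Let $\phi_\eta(\x)\in[0,1]$ be twice continuously differentiable in $\eta$. Suppose that $|\nabla\phi_\eta(\x)|$ and $\|\nabla^2\phi_\eta(\x)\|_\op$ are at most $\ell(\x)$ for all $\eta\in K^n$, where $\sup_{\eta\in K^n}\E_\eta\ell^2\le\lambda^2$ and $\lambda\ge1$. Then
\[
\Bigl|\E\int\phi_{\heta}\,d(P_{\heta}-P_{\meta})\Bigr|\le C\lambda\sigma\tau .
\]
\end{lemma}
\begin{proof}
Put $\Psi(\eta,\zeta)=\nabla_\zeta\int\phi_\eta\,dP_\zeta=\E_\zeta[\phi_\eta\eps]$, which is bounded by \eqref{eq:bessel}. The score at $\zeta+\Delta$ equals the score at $\zeta$ minus a nonrandom vector $\Sigma\Delta+O(|\Delta|^2)$. So for any fixed function $\phi$ with values in $[0,1]$ and any $|\Delta|\le\kappa$, \eqref{eq:bessel} and \eqref{eq:expand} give
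\[
\E_{\zeta+\Delta}[\phi\eps]-\E_\zeta[\phi\eps]=\E_\zeta[\phi(\eps\otimes\eps-\Sigma)]\Delta+O(|\Delta|^2).
\]
We also have $\|\phi_{\eta+\Delta}-\phi_\eta\|_2\le\lambda|\Delta|$ and $\|\phi_{\eta+\Delta}-\phi_\eta-\langle\nabla\phi_\eta,\Delta\rangle\|_2\le\lambda|\Delta|^2$ under $P_\zeta$. Apply the display with $\phi=\phi_{\eta+\Delta}$ and use \eqref{eq:bessel} again. For $u\in[0,1]$, this gives
\[
\Psi(\eta+\Delta,\zeta+u\Delta)-\Psi(\eta,\zeta)=u\,\E_\zeta[\phi_\eta(\eps\otimes\eps-\Sigma)]\Delta+\E_\zeta[\eps\langle\nabla\phi_\eta,\Delta\rangle]+O(\lambda|\Delta|^2).
\]
By \eqref{eq:bessel}, the first linear map on the right has Hilbert--Schmidt norm at most $C$. Summing over an orthonormal basis, the second has squared Hilbert--Schmidt norm
\[
\sum_l|\E_\zeta[\eps\,\partial_l\phi_\eta]|^2\le C\,\E_\zeta|\nabla\phi_\eta|^2\le C\lambda^2.
\]
Lemma~\ref{lem:es} therefore applies to $\Psi_u(\eta)=\Psi(\eta,\meta+u(\eta-\meta))$, and shows that $\Psi_u(\heta)$ has variance at most $C\lambda^2\tau^2$. Since $\heta-\meta$ is centered,
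\[
\E\int\phi_{\heta}\,d(P_{\heta}-P_{\meta})=\int_0^1\E\bigl\langle\heta-\meta,\ \Psi_u(\heta)-\E\Psi_u(\heta)\bigr\rangle\,du ,
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For the CPT, we must also show that the order statistics, even together with one further bit, carry a bounded total amount of information about all $n$ parameters. For $I\subseteq\{1,\dots,n\}$, let $G_I$ be the order statistics of $(X_i)_{i\in I}$.

\begin{lemma}\label{lem:order}
For every $\eta\in K^n$ and every $I$,
\[
\sum_{i\in I}\E_\eta\bigl|\E_\eta[\eps_i|G_I]\bigr|^2\le C,\qquad \E_\eta\bigl\|\E_\eta[\eps\otimes\eps\,|\,G]\bigr\|_\op\le C .
\]
\end{lemma}
\begin{proof}
Partition the indices into at most $B$ groups such that $|\eta_i-\eta_j|\le\kappa$ within each group. Let $J$ be a subset of one group and fix $i\in J$. Let $g(X_i)$ be either $\eps_i$ or $\eps_i\otimes\eps_i-\E_\eta[\eps_i\otimes\eps_i]$, the latter with the Hilbert--Schmidt norm. For $j\in J\setminus\{i\}$, put $w_j=f_{\eta_i}(X_j)/f_{\eta_j}(X_j)$. The function $\{g(x_i)-g(x_j)\}f_{\eta_i}(x_i)f_{\eta_i}(x_j)$ is antisymmetric in $(x_i,x_j)$, so $\E_\eta[\{g(X_i)-g(X_j)\}w_j\,|\,G_J]=0$. Consequently,
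\[
|J|\,\E_\eta[g(X_i)|G_J]=\E_\eta\Bigl[g(X_i)+\sum_{j\in J\setminus\{i\}}\bigl\{(1-w_j)g(X_i)+w_jg(X_j)\bigr\}\Bigm|G_J\Bigr].
\]
Given $X_i$, the terms in braces are independent and centered, because $\E_\eta w_j=1$ and $\E_\eta[w_jg(X_j)]=\E_\eta g(X_i)=0$. Thus the $|J|$ summands are orthogonal. They have bounded second moments by \eqref{eq:model} and \eqref{eq:ratio}. Hence
\begin{equation}\label{eq:hide}
\E_\eta\bigl|\E_\eta[g(X_i)|G_J]\bigr|^2\le C/|J| .
\end{equation}
If $J\subseteq I$, then $G_I$ is a function of $G_J$ and of variables independent of $(X_j)_{j\in J}$. By Jensen's inequality, \eqref{eq:hide} then holds with $G_I$ in place of $G_J$. Taking $J$ to be the intersection of $I$ with the group of $i$, and summing over $i\in I$, proves the first claim.

The second claim is immediate if $G$ is constant, so let $G$ be the order statistics. Let $n_i$ be the size of the group of $i$, so that $\sum_i1/n_i\le B$. Consider the blocks of $\E_\eta[\eps\otimes\eps|G]-\Sigma$. By \eqref{eq:hide}, block $(i,i)$ has mean squared Hilbert--Schmidt norm at most $C/n_i$. For $i\ne j$, choose disjoint subsets $J\ni i$ and $J'\ni j$ of their respective groups with $|J|\ge n_i/3$ and $|J'|\ge n_j/3$. Given $G_J$, $G_{J'}$ and all coordinates outside $J\cup J'$, the mean of $\eps_i\otimes\eps_j$ is $\E_\eta[\eps_i|G_J]\otimes\E_\eta[\eps_j|G_{J'}]$, a product of independent factors. By Jensen's inequality and \eqref{eq:hide}, block $(i,j)$ has mean squared norm at most $C/(n_in_j)$. Summing over blocks gives
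\[
\E_\eta\bigl\|\E_\eta[\eps\otimes\eps|G]-\Sigma\bigr\|_\hs^2\le C(B+B^2),
\]
and the claim follows since $\|\Sigma\|_\op\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Lemma~\ref{lem:smooth} with $\phi_\eta=\one_A$ gives $\tv(P_{\meta},\bP)\le C\sigma\tau$, and so $\tv(P_\star,\bP)\le b+C\sigma\tau$.

To bound $v$, fix $A$ and let $\Psi(\eta)=(dP_\eta^A/dP_{\meta}^A)^{1/2}$, a unit vector in $L^2(P_{\meta}^A)$. Any nonnegative random variable $\xi$ satisfies $\E(\xi-\sqrt{\E\xi^2})^2\le2\Var\xi$. Applying this pointwise gives
\[
\E\,\mathrm{d}_{\mathrm H}^2(\hP^A,\bP^A)\le2\,\E|\Psi(\heta)-\E\Psi(\heta)|^2 .
\]
Let $\bar\eps=\E_\eta[\eps\,|\,G,\one_A]$. Since $|\sqrt y-1|\le|y-1|$, \eqref{eq:expand} implies that
\[
|\Psi(\eta+\Delta)-\Psi(\eta)|\le\bigl\|\E_\eta[L-1\,|\,G,\one_A]\bigr\|_2\le\|\langle\Delta,\bar\eps\rangle\|_2+C|\Delta|^2 .
\]
The map $\Delta\mapsto\langle\Delta,\bar\eps\rangle\in L^2(P_\eta)$ has squared Hilbert--Schmidt norm
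\[
\E_\eta|\bar\eps|^2=\sum_{A'\in\{A,A^c\}}\E_\eta\frac{|\E_\eta[\eps\one_{A'}|G]|^2}{P_\eta(A'|G)}\le2\,\E_\eta\bigl\|\E_\eta[\eps\otimes\eps|G]\bigr\|_\op\le C .
\]
Here $0/0=0$, the first inequality is the conditional Cauchy--Schwarz inequality in the direction of $\E_\eta[\eps\one_{A'}|G]$, and the second is Lemma~\ref{lem:order}. Lemma~\ref{lem:es} now gives $v\le C\tau^2$, and Theorem~\ref{thm:upper} gives the bound on $\Exc$.

(b) Let $\phi_\eta(\x)$ be the probability of rejection when the data are $\x$ and the sampler uses $\eta$. A trajectory $\omega$ lists the pairings and swap decisions in all $(M+1)S$ steps. There are finitely many trajectories, and the set of those that lead to rejection does not depend on $\eta$. The probability $\pi_\eta(\omega)$ of a trajectory is a constant times a product of logistic probabilities. By \eqref{eq:odds}, their log odds are $\langle\eta_i-\eta_j,t(x_j')-t(x_i')\rangle$, where $\x'$ is the current rearrangement of $\x$.

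Differentiate in $\eta$ along any unit vector, and put $t_*=\max_i|t(x_i)|$. The pairs in one step are disjoint, so the squared derivatives of their log odds sum to at most $8t_*^2$. Hence
\[
0\le-(\log\pi_\eta)''\le\ell_0(\x):=2(M+1)S\,t_*^2 .
\]
Differentiating $\sum_\omega\pi_\eta(\omega)=1$ twice shows that $\sum_\omega\pi_\eta\{(\log\pi_\eta)'\}^2=-\sum_\omega\pi_\eta(\log\pi_\eta)''\le\ell_0$. It follows that $|\phi_\eta'|\le\sqrt{\ell_0}$ and $|\phi_\eta''|\le\ell_0$. By \eqref{eq:model}, $\E_\eta t_*^4\le C\log^4(2n)$. So Lemma~\ref{lem:smooth} applies with $\ell=1+\ell_0$ and $\lambda=CMS\log^2(2n)$, or with $\lambda=CMS(1+\sup|t|^2)$.

The sampler is valid when its model is correct \cite[Theorems~3 and~4]{BWBS}, that is, $\int\phi_{\heta}\,dP_{\heta}\le\alpha$. Therefore
\[
\PP\{p\le\alpha\}=\E\int\phi_{\heta}\,dP_\star\le b+\E\int\phi_{\heta}\,dP_{\meta}\le b+\alpha+C\lambda\sigma\tau .
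\]
Finally, the statement about reuse follows from $|\phi_{\widetilde\eta}(\X)-\phi_{\heta}(\X)|\le\sqrt{\ell_0(\X)}\,|\widetilde\eta-\heta|$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proving the results for the two examples}
We first show that $\sigma$ and $\tau$ may be computed in any smooth parametrization.

\begin{lemma}\label{lem:link}
Suppose that $\heta_i=\rho(\widehat m_i)$, where $\rho:\R^r\to K$ has bounded first and second derivatives, and that $Q_\star(\cdot|Z_i)$ has density $f_{\rho(m_i)}$. Define $\sigma_m,\tau_m$ as $\sigma,\tau$, but using $\widehat m$ and its leave-one-out versions $\widehat m^{-j}$. Then, taking $\heta_i^{-j}=\rho(\widehat m_i^{-j})$,
\[
\sigma\le C\sigma_m,\qquad\tau\le C\tau_m,\qquad b\le C\bigl(|\E\widehat m-m|+\sigma_m\tau_m\bigr),
\]
where $C$ may also depend on $\rho$ and $r$.
\end{lemma}
\begin{proof}
The Lipschitz property bounds $\sigma$ and the fourth powers in $\tau^2$. Next, $\Delta_j=H(\widehat m-\widehat m^{-j})+O(|\widehat m-\widehat m^{-j}|^2)$, where $H$ is the block diagonal Jacobian at $\widehat m$. As $H$ has bounded operator norm and does not depend on $j$, this gives $\E\|\sum_j\Delta_j\otimes\Delta_j\|_\op\le C\tau_m^2$. Finally, let $v_i=\E|\widehat m_i-\E\widehat m_i|^2$. Taylor expansion gives $|\meta_i-\rho(\E\widehat m_i)|\le Cv_i$, and the Efron--Stein inequality gives $v_i\le r\tau_m^2$. Thus $\sum_iv_i^2\le r\sigma_m^2\tau_m^2$, and the bound on $b$ follows from $\tv(P_\eta,P_{\eta'})\le C|\eta-\eta'|$.
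\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Put $\mu=\Z\beta_\star$, $\delta=\Z\widehat\beta-\mu\sim\mathcal N(0,\Gamma)$, $\gamma^2=\sum_i\Gamma_{ii}^2$ and $r_n=n\sqrt k/N\le1$. By \eqref{eq:design},
\[
r_n/R\le\|\Gamma\|_\hs\le Rr_n,\qquad\gamma\le C\sqrt{k/n}\;r_n .
\]

(a) Take $t(x)=(x,x^2)$ and $\widehat m_i=(\mu_i+\delta_i,\widehat s^{\,2})$. Let $\rho$ first clip each coordinate smoothly, leaving $[-R-1,R+1]\times[\frac12,\frac32]$ fixed, and then convert the mean and variance to natural parameters. By Markov's inequality, clipping changes the fit with probability at most
\[
\sum_i\E\delta_i^4+4\,\E(\widehat s^{\,2}-1)^2\le3\gamma^2+12k/N\le Cr_n .
\]
So it suffices to treat the clipped fit. We have $|\E\widehat m-m|\le\sqrt n\,k/N\le r_n$ and $\sigma_m^2\le\tr\Gamma+2n/N\le Cnk/N$.

The quantities $\Exc$ and $v$ depend only on the distribution of the fit, so we may represent it through any independent variables. Write $\delta$ as a sum of $N'$ independent $\mathcal N(0,\Gamma/N')$ vectors. If the variance is estimated, write $\widehat s^{\,2}$ as a sum of $N-k$ further independent $\chi_1^2/N$ variables. Define the leave-one-out versions by deleting one summand. As $N'\to\infty$, the sum of the outer products of the Gaussian summands tends to $\Gamma$ in $L^1$, and the sum of their fourth moments tends to zero. The other summands contribute at most $3n/N+105n^2/N^3$ to $\tau_m^2$. So $\tau_m^2\le Cn/N$ for large $N'$. Lemma~\ref{lem:link} and Theorem~\ref{thm:main} give the claim.

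(b) We use \cite[Theorem~1.1]{DMR}, which gives, for positive semidefinite $\Gamma$,
\begin{equation}\label{eq:dmr}
\tv\bigl(\mathcal N(\mu,\mathrm I),\mathcal N(\mu,\mathrm I+\Gamma)\bigr)\ge\tfrac1{100}\min\{1,\|\Gamma\|_\hs\}.
\end{equation}
Since $\bP=\mathcal N(\mu,\mathrm I+\Gamma)$, the CRT bound follows from Theorem~\ref{thm:lower}.

For the CPT, we first bound $\tv(P_\star^G,\bP^G)$. Let $A$ be a permutation invariant set, and now take $t(x)=x$, so that $P_\eta=\mathcal N(\eta,\mathrm I)$. Gaussian interpolation gives
\[
\bP(A)-P_\star(A)=\frac12\int_0^1\E\,g(\mu+\sqrt u\,\delta)\,du,\qquad g(\eta)=\E_\eta[\one_A(\eps^\top\Gamma\eps-\tr\Gamma)].
\]
Always $|g|\le\sqrt2\|\Gamma\|_\hs\le C$. Suppose that $\eta\in[-R-1,R+1]^n$. The diagonal of $\Gamma$ contributes at most $\sqrt2\gamma$ to $|g(\eta)|$. The off-diagonal part of $\eps^\top\Gamma\eps$ is four times the average of $\eps_I^\top\Gamma_{I,I^c}\eps_{I^c}$ over all subsets $I$. As $\one_A$ is a function of $G_I$ and $\eps_{I^c}$, Lemma~\ref{lem:order} gives
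\[
\bigl|\E_\eta[\one_A\,\eps_I^\top\Gamma_{I,I^c}\eps_{I^c}]\bigr|\le\bigl\|\E_\eta[\eps_I|G_I]^\top\Gamma_{I,I^c}\eps_{I^c}\bigr\|_2\le C\|\Gamma\|_\op .
\]
Since $\PP\{\max_i|\delta_i|>1\}\le3\gamma^2\le C\gamma$, we obtain $\tv(P_\star^G,\bP^G)\le C(n/N+\gamma)$.

Now apply Theorem~\ref{thm:lower} to the clipped fit, with means $\widehat\mu_i$. Clipping changes $\Exc$, and changes $\bP$ in total variation, by at most $3\gamma^2$. By the proof of (a), $v\le Cn/N$. The entries of $\X$ are almost surely distinct. Keeping only the permutations generated by the swaps $(2l-1,2l)$ in the normalizing constant therefore gives
\[
\PP\{\X^{(1)}=\X\,|\,\X,D\}\le\prod_{l\le n/2}\Bigl(1+e^{(\widehat\mu_{2l-1}-\widehat\mu_{2l})(X_{2l}-X_{2l-1})}\Bigr)^{-1}.
\]
Given $D$, the factors are independent, and each has mean at most $1-c$ because all true and fitted means are bounded. So $\PP\{\X^{(1)}=\X\}\le e^{-cn}$. Altogether,
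\[
2\Exc\ge\Bigl(c-Ck^{-1/2}-C\sqrt{k/n}\Bigr)r_n-e^{-cn},
\]
which proves the claim.

(c) Give $\beta_\star$ the prior $\mathcal N(0,(\Z_{\mathrm u}^\top\Z_{\mathrm u})^{-1})$. The posterior of $\mu$ is Gaussian with covariance $\Gamma/2$. So, whatever the estimator, $\X^{(1)}-\mu$ given $D$ is Gaussian with covariance $\mathrm I+\Gamma/2$. Let $A_0$ be the set where the density of $\mathcal N(0,\mathrm I)$ exceeds that of $\mathcal N(0,\mathrm I+\Gamma/2)$. It is convex and symmetric. By Anderson's inequality~\cite{And}, translation cannot increase its probability under a centered Gaussian distribution. The prior mean of $P_\star(\mu+A_0)-\bP(\mu+A_0)$ is thus at least $\tv(\mathcal N(0,\mathrm I),\mathcal N(0,\mathrm I+\Gamma/2))$, which is at least $cr_n$ by \eqref{eq:dmr}. Hence $\tv(P_\star,\bP)\ge cr_n$ for some $\beta_\star$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
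We may take $k$ to be at most polynomial in $n$, with $k\gg n^{d/(2s)}$ and $N\gg n\sqrt k+k\sqrt{n\log n}$. In each cube, use the monomial basis in coordinates rescaled to $[0,1]^d$. The expected unlabeled Gram matrix of a cube has fixed dimension and smallest eigenvalue at least $cN/k$. By Bernstein's inequality, applied to the counts and the Gram entries, and a union bound, the following holds with probability tending to one. Every cube contains at most $CN/k$ unlabeled points and at most $n_*=C(n/k+\log n)$ labeled points, and its unlabeled Gram matrix has smallest eigenvalue at least $cN/(2k)$. Condition on covariates with these properties.

The unclipped fitted values are $\widehat m=\sum_jW_jX_j^{\mathrm u}$, where the $X_j^{\mathrm u}$ are the unlabeled responses and the $W_j$ are the columns of an $n\times N$ matrix $W$. We have $|W_{ij}|\le Ck/N$, and $W_{ij}=0$ unless the two points lie in the same cube. Thus $\sum_j|W_{ij}|\le C$. Since the fit reproduces polynomials, $|\E\widehat m_i-p_\star(Z_i)|\le Ck^{-s/d}$, and so $|\E\widehat m-m|\le C\sqrt n\,k^{-s/d}\to0$.

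Take $\widehat m^{-j}=\widehat m-W_jX_j^{\mathrm u}$. The matrix $W$ is block diagonal, and each block has squared Hilbert--Schmidt norm at most $Cn_*k/N$. Therefore
\[
\sigma_m^2\le\|W\|_\hs^2\le\frac{Cnk}{N},\qquad
\tau_m^2\le\|W\|_\op^2+\|W\|_\hs^2\max_j|W_j|^2\le\frac{Cn_*k}{N}\Bigl(1+\frac{nk^2}{N^2}\Bigr).
\]
It follows that $\tau_m\to0$ and $\sigma_m\tau_m\le C(n\sqrt k+k\sqrt{n\log n})/N\to0$. Apply Lemma~\ref{lem:link}, with $\rho$ the logit of the clipping function, and then Theorem~\ref{thm:main}(a).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.
\bibitem{AGHSV} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan and G.~Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.
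\bibitem{AGSV} B.~Axelrod, S.~Garg, V.~Sharan and G.~Valiant. Sample amplification: increasing dataset size even when learning is impossible. arXiv:1904.12053, 2019.
\bibitem{BJ} R.~F. Barber and L.~Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.}, 50, 2022.
\bibitem{BWBS} T.~B. Berrett, Y.~Wang, R.~F. Barber and R.~J. Samworth. The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B}, 82:175--197, 2020. arXiv:1807.05405.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CFJL} E.~Cand\`es, Y.~Fan, L.~Janson and J.~Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80:551--577, 2018.
\bibitem{CFP} T.~A. Courtade, M.~Fathi and A.~Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. arXiv:1703.07707, 2017.
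\bibitem{DMR} L.~Devroye, A.~Mehrabian and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
\bibitem{GR} E.~Greenshtein and Y.~Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. \emph{IMS Lecture Notes Monogr. Ser.}, 57, 2009.
\bibitem{HN} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem{HJ} D.~Huang and L.~Janson. Relaxing the assumptions of knockoffs by conditioning. \emph{Ann. Statist.}, 48, 2020.
\bibitem{KR} E.~Katsevich and A.~Ramdas. On the power of conditional independence testing under model-X. \emph{Electron. J. Stat.}, 16, 2022.
\bibitem{LL} S.~Li and M.~Liu. Maxway CRT: improving the robustness of the model-X inference. \emph{J. R. Stat. Soc. B}, 85, 2023.
\bibitem{NCDK} Z.~Niu, A.~Chakraborty, O.~Dukes and E.~Katsevich. Reconciling model-X and doubly robust approaches to conditional independence testing. \emph{Ann. Statist.}, 52, 2024. arXiv:2211.14698.
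\bibitem{RMAG} A.~Reyero-Lobo, M.~Meziu, S.~U. Arias and P.~Gr\"unwald. Sequential conditional independence testing with machine learning models. arXiv:2610.11388, 2026.
\bibitem{SP} R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48:1514--1538, 2020.
\bibitem{Yang} Y.~Yang et al. Domain-adapted diffusion models for conditional independence testing. arXiv:2609.33490, 2026.
\end{thebibliography}

\end{document}
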